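# Near-Optimal $\mathcal H_2$ Model Reduction with Many Inputs and Outputs Using Random Tangential Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating the transfer function of a system with $m$ inputs and $p$ outputs takes $\min(m,p)$ linear solves, whereas applying it or its adjoint to one vector takes a single solve. We determine how many of these tangential evaluations are needed to come within a fixed factor of the *global* $\mathcal H_2$ optimum among models of order $r$ with poles in a given compact subset $\Omega$ of the open left half plane. Let $\kappa$ be the size of $\Omega$ in the hyperbolic metric. Up to logarithms of $r$ and of the condition number of $\Omega$, the answer is $\kappa r\min(m,p)$ for deterministic algorithms and $\kappa r$ for randomized algorithms. Thus randomization removes all dependence on the number of inputs and outputs. The full order model can be any element of $\mathcal H_2$, and all samples can be chosen in advance. These counts assume exact arithmetic and exclude the cost of optimizing over reduced models. Allowing a small additive error, linear algebra alone yields an equally accurate model whose order exceeds $r$ by logarithmic factors. When the full state matrix is normal with spectrum in $\Omega$, or has numerical range in $\Omega$, adaptive sampling needs only $\kappa+r$ evaluations, again up to logarithms and a small additive error, and the reduced poles need not be constrained.

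## 1. Introduction

The cost of reducing a large linear dynamical system is usually dominated by solves with its state matrix. If the *full order model* (FOM) has transfer function $H(z)=\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B\in\mathbb C^{p\times m}$, one solve provides one *tangential evaluation*,
$$H(\mu)v\quad\text{or}\quad u^*H(\mu),\qquad \operatorname{Re}\mu>0 .$$
We ask how many such evaluations are needed to find a *reduced order model* (ROM) that is nearly optimal in the norm
$$\|F\|^2=\langle F,F\rangle,\qquad \langle F,G\rangle=\frac1{2\pi}\int_{-\infty}^\infty \operatorname{tr}F(i\omega)^*G(i\omega)\,d\omega$$
of the Hardy space $\mathcal H_2$ of $p\times m$ matrix functions on the right half plane.

For $m=p=1$, Hokanson and Magruder [13] project this problem onto the span of the reproducing kernels at the sample points. When that span nearly contains the tangent space at a stationary point of the projected problem, the point is nearly stationary for the original problem. To obtain a global statement, we replace the tangent space by the set of all differences of candidate models. When $m$ and $p$ are large, a few tangential samples cannot span these differences. It is enough, however, to build a surrogate $\widehat H$ whose error is nearly orthogonal to them.

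**Lemma 1.1.** *Let $\mathcal S$ be a subset of a Hilbert space, and suppose $|\langle H-\widehat H,R-R'\rangle|\le\beta\|R-R'\|$ for all $R,R'\in\mathcal S$. If $\widehat R$ minimizes $\|\widehat H-R\|$ over $\mathcal S$, then*
$$\|H-\widehat R\|\le\inf_{R\in\mathcal S}\|H-R\|+2\beta .$$

*Proof.* For $R\in\mathcal S$,
$$\|H-\widehat R\|^2-\|H-R\|^2=\|\widehat H-\widehat R\|^2-\|\widehat H-R\|^2-2\operatorname{Re}\langle H-\widehat H,\widehat R-R\rangle .$$
The right side is at most $2\beta(\|H-\widehat R\|+\|H-R\|)$. Factoring the left side gives the result. ∎

### 1.1. Space of ROMs

Let $\Omega$ be a nonempty compact subset of the open left half plane. We write $\mathcal R_r(\Omega)$ for the strictly proper $p\times m$ rational functions of order (McMillan degree) at most $r$ with poles in $\Omega$, and set
$$\mathrm{opt}=\min_{R\in\mathcal R_r(\Omega)}\|H-R\| .$$
We choose the unit of time so that $\min_{\lambda\in\Omega}|\operatorname{Re}\lambda|=1$. The *condition number* of $\Omega$ is then $\chi=\max_{\lambda\in\Omega}|\lambda|$.

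Tile the right half plane by the squares
$$Q=\{x+i\omega:\ 2^j\le x<2^{j+1},\ \ l2^j\le\omega<(l+1)2^j\},\qquad j,l\in\mathbb Z,$$
and call $j$ the *level* of $Q$. Let $\kappa$ be the number of squares that meet the reflected set $-\overline\Omega$. It is comparable to the number of unit hyperbolic disks needed to cover $\Omega$. For example, $\kappa\asymp\log(2\chi)$ for the real interval $[-\chi,-1]$, and $\kappa\asymp1/\zeta$ for the lightly damped segment $-1+i[-1/\zeta,1/\zeta]$ with $\zeta\le 1$. In all cases $\kappa\lesssim\chi$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide absolute constants.

### 1.2. Results

The main theorem holds for every $m$ and $p$.

**Theorem 1.2.** *Let $0<\epsilon\le1$. One can draw at random, without reference to $H$, the points and directions of*
$$n\lesssim \kappa r\,\epsilon^{-2}\log^3(2r\chi/\epsilon)$$
*tangential evaluations with the following property. For each $H\in\mathcal H_2$, with probability at least $0.9$, the data determine a stable rational function $\widehat H$ such that*
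$$|\langle H-\widehat H,D\rangle|\le\tfrac{\epsilon}{2}\,\mathrm{opt}\,\|D\|\qquad\text{for all }D\in\mathcal R_{2r}(\Omega).$$
*Consequently, for every nonempty closed $\mathcal S\subseteq\mathcal R_r(\Omega)$, every minimizer $\widehat R$ of $\|\widehat H-R\|$ over $\mathcal S$ satisfies*
$$\|H-\widehat R\|\le(1+\epsilon)\min_{R\in\mathcal S}\|H-R\|.$$

The same data therefore serve for real ROMs and for any other closed structural constraint. The next theorem shows that randomness is essential, and that for fixed $\epsilon$ adaptivity can save only logarithmic factors.

**Theorem 1.3.** *For each $\gamma\ge1$ there is $c_\gamma>0$ such that the following holds for all $\Omega,r,m,p$. Suppose an algorithm makes at most $n$ adaptively chosen tangential evaluations and returns $\widehat H\in\mathcal H_2$.*

1. *If it is deterministic and $\|H-\widehat H\|\le\gamma\,\mathrm{opt}$ for every $H\in\mathcal H_2$, then $n\ge c_\gamma\,\kappa r\min(m,p)$.*
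2. *If it is randomized and achieves this bound with probability at least $2/3$ for every $H\in\mathcal H_2$, then $n\ge c_\gamma\,\kappa r/\log^2(2r\chi)$.*

The deterministic bound is attained up to logarithms by evaluating full matrices (Remark 4.2).

Theorem 1.2 counts only evaluations of the FOM. It uses global optimization to build both $\widehat H$ and $\widehat R$, and we do not bound the cost of that optimization. It can be avoided by increasing the order.

**Theorem 1.4.** *Let $0<\epsilon,\delta\le1$ and $H\in\mathcal H_2$. From $n\lesssim\kappa r\epsilon^{-2}\log^3(2r\chi/\delta)$ nonadaptive tangential evaluations one can compute a stable model $\widetilde H$ of order $O(r\log^4(2r\chi/\delta))$ such that, with probability at least $0.9$,*
$$\|H-\widetilde H\|\le(1+\epsilon)\,\mathrm{opt}+\delta\|H\| .$$
*The computation uses a number of arithmetic operations and singular value decompositions polynomial in $n,m,p$. The poles of $\widetilde H$ need not lie in $\Omega$.*

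Finally, the set $\Omega$ may describe the FOM instead of the ROM. The costs of $\kappa$ and $r$ then add.

**Theorem 1.5.** *Let $0<\epsilon,\delta\le1$, and let $H(z)=\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B$ have any order and satisfy*
$$\|(z\mathbf I-\mathbf A)^{-1}\|_2\le1/\operatorname{dist}(z,\Omega)\qquad(\operatorname{Re}z\ge0).\tag{1.1}$$
*With $O\big((\kappa+r\epsilon^{-2})\log^6(2r\chi/\delta)\big)$ adaptive tangential evaluations one can compute $\widehat H$ such that the following holds with probability at least $0.9$. For every family $\mathcal S$ of stable models of order at most $r$, every minimizer $\widehat R$ of $\|\widehat H-R\|$ over $\mathcal S$ satisfies*
$$\|H-\widehat R\|\le(1+\epsilon)\inf_{R\in\mathcal S}\|H-R\|+\delta\|\mathbf C\|_2\|\mathbf B\|_F .$$

Condition (1.1) holds if $\mathbf A$ is normal with spectrum in $\Omega$, or if its numerical range lies in $\Omega$.

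The main difficulty is that a model of order $r$ can have rank $r$ at every point. Sketching $H(\mu)$ separately at about $\kappa r$ points would therefore cost $\kappa r^2$ evaluations. We show that a *high derivative* of such a model has small numerical rank on most squares. The worst-case ranks sum to $\kappa r$, up to logarithms.

## 2. Properties of Matrix-Valued $\mathcal H_2$ Functions

### 2.1. Reproducing Kernels

Every $F\in\mathcal H_2$ satisfies $\|F(z)\|_F\le\|F\|/\sqrt{2\operatorname{Re}z}$. We denote the unit kernel and the Blaschke factor by
$$e_a(z)=\frac{\sqrt{2\operatorname{Re}a}}{z+\bar a},\qquad b_c(z)=\frac{z-c}{z+\bar c}.$$
In the scalar space, the orthogonal complement of $b_c^r\mathcal H_2$ is $\mathcal R_r(\{-\bar c\})$, and the projection of $e_a$ onto $b_c^r\mathcal H_2$ has norm $|b_c(a)|^r$. Hence, for any rank one matrix $X$,
$$\operatorname{dist}\big(e_aX,\mathcal R_r(\Omega)\big)\le|b_c(a)|^r\,\|X\|_F\qquad(c\in-\overline\Omega).\tag{2.1}$$

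### 2.2. Output Normal Realizations

A stable rational $D\in\mathcal H_2$ has a minimal realization whose observability Gramian is the identity. For this *output normal* realization, with poles $\lambda_j$,
$$\mathbf A+\mathbf A^*=-\mathbf C^*\mathbf C,\qquad\|D\|=\|\mathbf B\|_F,\qquad\|\mathbf C\|_F^2=2\sum_j|\operatorname{Re}\lambda_j| .$$
*Input normal* realizations are defined by transposition. The Schur form shows that the output normal pairs $(\mathbf A,\mathbf C)$ of a given size with spectrum in $\Omega$ form a compact set. Closed balls in $\mathcal R_r(\Omega)$ are therefore compact, and the minima in Theorem 1.2 exist.

**Lemma 2.1.** *Let $(\mathbf A,\mathbf C)$ be output normal, $x=\operatorname{Re}\mu\ge0$, and $\mathbf M=(\mu\mathbf I-\mathbf A)^{-1}$. Then $\|x\mathbf M\|_2\le1$, $x\|\mathbf C\mathbf M\|_2^2\le\frac12$, and*
$$2x\|\mathbf M\|_F^2+\|\mathbf C\mathbf M\|_F^2=2\sum_j\operatorname{Re}\frac1{\mu-\lambda_j}.\tag{2.2}$$

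*Proof.* The Lyapunov equation gives
$$\mathbf M+\mathbf M^*=2x\mathbf M^*\mathbf M+\mathbf M^*\mathbf C^*\mathbf C\mathbf M,\tag{2.3}$$
whose trace is (2.2). Equivalently,
$$(\mathbf I-2x\mathbf M)^*(\mathbf I-2x\mathbf M)+2x\mathbf M^*\mathbf C^*\mathbf C\mathbf M=\mathbf I,$$
which gives both norm bounds. ∎

### 2.3. An Area Formula for the Norm

For an integer $k\ge1$, equip the right half plane with the measure
$$d\mathfrak m=\frac{4^k\,x^{2k-1}}{2\pi\,(2k-1)!}\,dx\,d\omega .$$
The map $\mathcal UF=F^{(k)}$ is an isometry from $\mathcal H_2$ into the matrix-valued space $L^2(\mathfrak m)$. This follows from Plancherel's theorem on vertical lines and the identity $\int_0^\infty x^{2k-1}e^{-2xt}dx=(2k-1)!/(2t)^{2k}$.

Let $\mu_Q$ be the center of a square $Q$, and put $x_Q=\operatorname{Re}\mu_Q$. Then $|z-\mu_Q|\le x_Q/2$ on $Q$. Since $(2k-1)!\ge(k!)^2$,
$$\|G\|_{L^2(Q,\mathfrak m)}\le 4^k\,\frac{x_Q^{k+1/2}}{k!}\,\sup_Q\|G\|_F .\tag{2.4}$$

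## 3. Existing Algorithms

### 3.1. Interpolatory Methods

Stationary points of the $\mathcal H_2$ problem satisfy tangential Hermite conditions [10, 21], which the Iterative Rational Krylov Algorithm enforces by a fixed point iteration. Several methods lower its cost by reusing earlier solves [3, 13, 14]. Others select points and directions greedily [1, 8]. The Loewner framework [15] recovers a rational function exactly from generic tangential data. To our knowledge, none of these methods has a bound on the number of solves that guarantees a nearly globally optimal model.

### 3.2. Randomized Methods

A constant matrix admits near-optimal low rank approximation from a number of products independent of its dimensions [6, 12, 20]. Near-optimal approximation from products is also known for hierarchical matrices [4]. In system realization, random sketches accelerate the factorization of Hankel matrices formed from full impulse responses [16]. They are also used to choose rational approximants to large matrix functions [11]. Our setting differs in that each product sees only one frequency, while the constraint on the order couples all frequencies.

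We borrow the two-sided sketch from [6, 20]. The decomposition into squares comes from the theory relating rational approximation to Besov spaces [17]. Our initial fit combines the Loewner matrices of [15], an identity like those for pseudoskeleton approximation [9], and leverage score sampling [7]. The lower bounds use the standard adversary of information-based complexity [18] and the relative entropy argument of adaptive sensing [2].

## 4. Projection: Low Rank Structure on Squares

### 4.1. The Sampling Operator

Define
$$w_Q=\max_{\lambda\in\Omega}\ x_Q\operatorname{Re}\frac1{\mu_Q-\lambda}.$$
For $\lambda=-a+ib$ with $a>0$, the expression being maximized is
$$\frac{x_Q(x_Q+a)}{(x_Q+a)^2+(\operatorname{Im}\mu_Q-b)^2}.$$
Its sum over one level is $O(1)$. It changes by at most a constant factor as $-\bar\lambda$ moves within one square. Thus
$$w_Q\le\min(1,x_Q),\qquad\sum_{Q\text{ in one level}}w_Q\lesssim\kappa .\tag{4.1}$$

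Fix $d\in\{1,2r\}$ and an integer $k\ge2+\log(2r)$. We use $d=1$ only for Theorem 1.5. The *active* squares are
$$\mathcal Q=\{Q:\ 256\,d\,w_Q\ge1,\ \ x_Q\le256^k\}.$$
By (4.1), they occupy $O(k)$ levels and $\#\mathcal Q\lesssim\kappa dk$. We write $\mathcal U=\mathcal U_{\rm in}+\mathcal U_{\rm out}$, where the two terms are the restrictions to the active squares and to their complement.

Let $\mathcal X\subset L^2(\mathfrak m)$ consist of the functions that are matrix polynomials of degree less than $q$ on each active square and vanish elsewhere. Expanding in scalar orthonormal polynomials identifies $X\in\mathcal X$ with a list of $p\times m$ *blocks* $X_\alpha$. There are $q$ blocks per active square, and $\|X\|^2=\sum_\alpha\|X_\alpha\|_F^2$.

For each $Q\in\mathcal Q$, take $q$ equally spaced *nodes* on the circle $|z-\mu_Q|=x_Q/2$. Let $I_QF$ be the polynomial interpolant of $F$ at these nodes, and define $\mathcal W:\mathcal H_2\to\mathcal X$ by
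$$\mathcal WF=(I_QF)^{(k)}\quad\text{on }Q\in\mathcal Q .$$
Each block of $\mathcal WF$ is a linear combination of $q$ values of $F$ with scalar coefficients. So $\mathcal W^*X$ is a combination of kernels at the nodes. It is a stable rational function of order at most $q\sum_\alpha\operatorname{rank}X_\alpha$.

### 4.2. Rank Bounds

**Proposition 4.1.** *Let $0<\eta\le1$ and $L=\log(2r\chi/\eta)$. There are integers $k,q\asymp L$ and $r'\asymp rL^3$ for which the following hold.*

1. *For all $F\in\mathcal H_2$, $\|\mathcal WF-\mathcal U_{\rm in}F\|\le\eta\|F\|$.*
2. *For every stable $D$ of order at most $2r$ there is $Z\in\mathcal X$ with*
$$\|\mathcal U_{\rm in}D-Z\|\le\eta\|D\|,\qquad\sum_\alpha\operatorname{rank}Z_\alpha\le r'.$$
*If $D\in\mathcal R_{2r}(\Omega)$, each block of $Z$ on $Q$ also has rank at most $\rho_Q:=\lfloor512\,k\,r\,w_Q\rfloor$.*
3. *If $d=2r$, then $\|\mathcal U_{\rm out}D\|\le\eta\|D\|$ for all $D\in\mathcal R_{2r}(\Omega)$. If $d=1$ and $H$ satisfies (1.1), then $\|\mathcal U_{\rm out}H\|\le\eta\|\mathbf C\|_2\|\mathbf B\|_F$.*

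*Proof.* We bound each error by $2^{-k}$ times a polynomial in $r,\chi,k$. Taking $k$ to be a large multiple of $L$ then proves all three claims.

*Part 1.* Hermite's error formula on the circle $|z-\mu_Q|=0.9x_Q$ gives
$$\|(F-I_QF)(z)\|_F\lesssim(2/3)^q\,x_Q^{-1/2}\|F\|\qquad(|z-\mu_Q|\le0.6x_Q).$$
By Cauchy's estimate and (2.4), the error on $Q$ is $O(40^k(2/3)^q\|F\|)$. We choose $q\asymp k$ so that it is at most $2^{-k}\|F\|$. The total error is then at most $2^{-k}(\#\mathcal Q)^{1/2}\|F\|$.

*An estimate on one square.* Suppose $F(z)=\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf B$ and that $\mathbf T=x_Q(\mu_Q\mathbf I-\mathbf A)^{-1}$ is a contraction. For $z\in Q$,
$$F^{(k)}(z)=\frac{(-1)^kk!}{x_Q^{k+1}}\ \mathbf C\,\mathbf T^{k+1}\Big(\mathbf I+\frac{z-\mu_Q}{x_Q}\mathbf T\Big)^{-k-1}\mathbf B .$$
The inverse power has norm at most $2^{k+1}$. Hence, for every orthogonal projector $\Pi$ on $\mathbb C^p$,
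$$\|(\mathbf I-\Pi)F^{(k)}\|_{L^2(Q,\mathfrak m)}\le2\cdot8^k\,x_Q^{-1/2}\,\|(\mathbf I-\Pi)\mathbf C\mathbf T^{k+1}\|_2\,\|\mathbf B\|_F .\tag{4.2}$$

*Part 2.* Take an output normal realization of $D$. By Lemma 2.1,
$$\|\mathbf T\|_2\le1,\qquad x_Q^{-1/2}\|\mathbf C\mathbf T\|_2\le1,\qquad\|\mathbf T\|_F^2\le\sum_jx_Q\operatorname{Re}\frac1{\mu_Q-\lambda_j}.\tag{4.3}$$
Use the singular value decomposition to write $\mathbf T=\mathbf T_1+\mathbf T_2$, with $\|\mathbf T_2\|_2\le1/16$ and $\operatorname{rank}\mathbf T_1\le256\|\mathbf T\|_F^2$. Telescoping shows that $\mathbf T^k-\mathbf T_2^k$ has rank at most $k\operatorname{rank}\mathbf T_1$.

Let $\Pi_Q$ project onto the range of $\mathbf C\mathbf T(\mathbf T^k-\mathbf T_2^k)$. Then
$$(\mathbf I-\Pi_Q)\mathbf C\mathbf T^{k+1}=(\mathbf I-\Pi_Q)\mathbf C\mathbf T\,\mathbf T_2^k,$$
so the right side of (4.2) is at most $2^{1-k}\|D\|$. Set $Z=\Pi_Q\mathcal WD$ on $Q$. Together with part 1, this gives an error of at most $3\cdot2^{-k}\|D\|$ per square.

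Each block on $Q$ has rank at most $256k\|\mathbf T\|_F^2$. By (4.3), the numbers $\|\mathbf T\|_F^2$ sum to $O(r)$ on each level, so the total rank is $O(qk^2r)$. If the poles lie in $\Omega$, then $\|\mathbf T\|_F^2\le2rw_Q$, which gives the bound $\rho_Q$.

*Part 3.* In both cases $\|\mathbf T\|_2^2\le\min(1,dw_Q)$ on every square. For $d=2r$ this follows from (4.3). For $d=1$ it follows from (1.1), because $x_Q^2/|\mu_Q-\lambda|^2\le w_Q$ for $\lambda\in\Omega$.

Apply (4.2) with $\Pi=0$. Where $256dw_Q<1$, use $\|\mathbf T\|_2^{2k+2}\le256^{2-k}(dw_Q)^3$. Where $x_Q>256^k$, use $\|\mathbf T\|_2^{2k+2}\le dw_Q$. By (4.1),
$$\|\mathcal U_{\rm out}F\|^2\lesssim\Big(4^{-k}d^3\sum_Q\frac{w_Q^3}{x_Q}+64^kd\sum_{x_Q>256^k}\frac{w_Q}{x_Q}\Big)\|\mathbf C\|_2^2\|\mathbf B\|_F^2\lesssim4^{-k}\kappa d^3\,\|\mathbf C\|_2^2\|\mathbf B\|_F^2 .$$
For $D\in\mathcal R_{2r}(\Omega)$ in output normal form, $\|\mathbf C\|_2^2\|\mathbf B\|_F^2\le4r\chi\|D\|^2$. ∎

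### 4.3. Transferring Inner Products

Let $D$ and $Z$ be as in part 2, so that $\|Z\|\le2\|D\|$ and $\|\mathcal WD-Z\|\le2\eta\|D\|$. Since $\langle F,D\rangle=\langle\mathcal UF,\mathcal UD\rangle$, every $F\in\mathcal H_2$ and $\widehat X\in\mathcal X$ satisfy
$$|\langle F-\mathcal W^*\widehat X,D\rangle|\le|\langle\mathcal WF-\widehat X,Z\rangle|+\|\mathcal U_{\rm out}F\|\,\|\mathcal U_{\rm out}D\|+3\eta\big(\|F\|+\|\widehat X\|\big)\|D\| .\tag{4.4}$$
Because the blocks of $Z$ have low rank, it suffices to approximate the blocks of $\mathcal WF$ in the spectral norm.

**Remark 4.2.** Take $d=2r$. Evaluating full matrices yields $\mathcal WH$ deterministically from $O(\kappa rL^2\min(m,p))$ tangential evaluations. Setting $\widehat X=\mathcal WF$ in (4.4) gives
$$|\langle F,D\rangle-\langle\mathcal WF,\mathcal WD\rangle|\le10\eta\|F\|\|D\|\qquad(D\in\mathcal R_{2r}(\Omega)).$$
Let $R_*$ be optimal, and let $\widehat R$ minimize $\|\mathcal W(H-R)\|$ over $\mathcal R_r(\Omega)$. Taking $F=\widehat R+R_*-2H$ and $D=\widehat R-R_*$ gives
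$$\|H-\widehat R\|^2-\mathrm{opt}^2\le10\eta\,(\|H-\widehat R\|+\mathrm{opt})^2 .$$
For $\eta<1/10$, this shows $\|H-\widehat R\|\le\frac{1+10\eta}{1-10\eta}\,\mathrm{opt}$.

## 5. Sampling the Full Order Model: Fixed Directions

### 5.1. Sketching One Block

Gaussian vectors and matrices below have independent standard complex normal entries. The next lemma is a variant of results in [12, 20] and is proved in the appendix.

**Lemma 5.1.** *Let $X\in\mathbb C^{p\times m}$ lie at Frobenius distance $t$ from the matrices of rank at most $s$, where $s\ge1$. Let $G\in\mathbb C^{m\times4s}$ and $\Psi\in\mathbb C^{8s\times p}$ be independent and Gaussian. Then*
$$\mathbb E\big[s\|X-\widehat X\|_2^2+\|X-\widehat X\|_F^2\big]\lesssim t^2$$
*both for $\widehat X=XG(XG)^+X$ and for $\widehat X=XG(\Psi XG)^+\Psi X$.*

### 5.2. A Surrogate with Additive Error

**Proposition 5.2.** *Let $0<\epsilon,\delta\le1$, $F\in\mathcal H_2$, and $e=\operatorname{dist}(F,\mathcal R_{2r}(\Omega))$. From $O(\kappa r\epsilon^{-2}\log^3(2r\chi/\delta))$ nonadaptive tangential evaluations one can compute a stable rational $\widehat F$ such that, with probability at least $0.95$,*
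$$|\langle F-\widehat F,D\rangle|\le\big(\tfrac\epsilon2e+\delta\|F\|\big)\|D\|\qquad\text{for all }D\in\mathcal R_{2r}(\Omega).$$

*Proof.* Take $d=2r$, let $\eta$ be a small constant multiple of $\delta$, and put $X=\mathcal WF$. With a large absolute constant $K$, proceed as follows.

1. For each active $Q$, set $s_Q=\lceil K\rho_Q/\epsilon^2\rceil$ and draw $G_Q,\Psi_Q$ as in Lemma 5.1.
2. Evaluate $F(\mu)G_Q$ and $\Psi_QF(\mu)$ at the $q$ nodes of $Q$.
3. For each block on $Q$, form $\widehat X_\alpha=X_\alpha G_Q(\Psi_QX_\alpha G_Q)^+\Psi_QX_\alpha$ from these data.
4. Return $\widehat F=\mathcal W^*\widehat X$.

By (4.1), $\sum_{Q\in\mathcal Q}\rho_Q\lesssim\kappa rL^2$. The number of evaluations is therefore $12q\sum s_Q\lesssim\kappa rL^3/\epsilon^2$.

Let $D_*$ be a best approximation to $F$ from $\mathcal R_{2r}(\Omega)$. This set is closed under scaling, so $\|D_*\|\le\|F\|$. If $Z_*$ corresponds to $D_*$ in Proposition 4.1, then
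$$\|X-Z_*\|\le t:=e+2\eta\|F\| .$$
Write $\rho_\alpha=\rho_Q$ for the blocks on $Q$. Sum Lemma 5.1 over the blocks and apply Markov's inequality. With probability at least $0.95$,
$$\sum_\alpha\rho_\alpha\|X_\alpha-\widehat X_\alpha\|_2^2\le(\epsilon t/8)^2,\qquad\|\widehat X\|\lesssim\|F\| .$$
For matrices $Y$ and $Z$ we have $|\operatorname{tr}Y^*Z|\le\|Y\|_2(\operatorname{rank}Z)^{1/2}\|Z\|_F$. The Cauchy–Schwarz inequality thus gives
$$|\langle X-\widehat X,Z\rangle|\le\tfrac{\epsilon t}4\|Z\|\qquad\text{whenever }\operatorname{rank}Z_\alpha\le2\rho_\alpha\text{ for all }\alpha.\tag{5.1}$$
Substituting this and part 3 of Proposition 4.1 into (4.4) gives the bound $(\frac\epsilon2e+O(\eta)\|F\|)\|D\|$. ∎

*Proof of Theorem 1.4.* Run this construction with $F=H$, and note that $e\le\mathrm{opt}$. Let $\mathcal Z$ be the set of $Z\in\mathcal X$ with $\operatorname{rank}Z_\alpha\le\rho_\alpha$ for all $\alpha$ and total rank at most $r'$. It contains $Z_*$.

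A nearest point $\widetilde X\in\mathcal Z$ to $\widehat X$ is obtained by keeping the leading $\rho_\alpha$ singular values of each block, and then the largest $r'$ of those that remain. The model $\widetilde H=\mathcal W^*\widetilde X$ has order at most $qr'\lesssim rL^4$.

By (5.1) and part 1 of Proposition 4.1, Lemma 1.1 applies in $L^2(\mathfrak m)$ to $\mathcal UH$, $\widehat X$, and $\mathcal Z$, with $\beta=\epsilon t/4+\eta\|H\|$. Since $\|\mathcal UH-Z_*\|\le e+2\eta\|H\|$, we obtain
$$\|\mathcal UH-\widetilde X\|\le(1+\epsilon)e+O(\eta)\|H\| .$$
Finally, $\mathcal U^*\mathcal U$ is the identity, so $\|H-\widetilde H\|\le\|\mathcal UH-\widetilde X\|+\eta\|\widetilde X\|$. ∎

### 5.3. Removing the Additive Error

The ratio $\|H\|/\mathrm{opt}$ can be arbitrarily large, so no fixed $\delta$ gives a relative guarantee. We therefore subtract an initial model first. Its error may exceed the optimum by a polynomial factor, because $\delta$ enters the cost only through a logarithm.

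**Proposition 5.3.** *There is an absolute constant $K_0$ with the following property. For each $H\in\mathcal H_2$, a set of $O(\kappa r\log(2r))$ nonadaptive random tangential evaluations determines $R_0\in\mathcal R_r(\Omega)$ such that, with probability at least $0.95$,*
$$\|H-R_0\|\le(2r\chi)^{K_0}\,\mathrm{opt}.$$

The proof is given in the appendix.

*Proof of Theorem 1.2.* Draw the samples for Propositions 5.2 and 5.3 independently. In Proposition 5.2, use accuracy $\epsilon/2$ and $\delta=\frac\epsilon4(2r\chi)^{-K_0}$. Evaluate $H$ on both sets of samples.

Once $R_0$ has been computed, the samples of $F=H-R_0$ follow by subtraction. Since $\operatorname{dist}(F,\mathcal R_{2r}(\Omega))\le\mathrm{opt}$ and $\delta\|F\|\le\frac\epsilon4\mathrm{opt}$, the surrogate $\widehat H=R_0+\widehat F$ satisfies the first claim. Differences of elements of $\mathcal S$ lie in $\mathcal R_{2r}(\Omega)$, so Lemma 1.1 gives the second. ∎

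## 6. Sampling the Full Order Model: Adaptive Directions

Under (1.1), the FOM is concentrated on the smaller family of squares given by $d=1$. An unconstrained ROM still has total rank at most $r'$ there, but we do not know which blocks carry that rank. We locate them by measuring residuals.

*Proof of Theorem 1.5.* Put $d=1$ and $X=\mathcal WH$, which has $N\lesssim\kappa L^2$ blocks. Let $e$ be the infimum of $\|H-R\|$ over all stable $R$ of order at most $r$. By Proposition 4.1, the block diagonal matrix $\operatorname{diag}(X_\alpha)$ lies within Frobenius distance $t=e+2\eta\|H\|$ of the matrices of rank at most $r'$.

We maintain orthogonal projectors $P_\alpha$, initially zero, and residuals $Y_\alpha=(\mathbf I-P_\alpha)X_\alpha$. A *round with budget $S$* has three steps.

1. Estimate each $\|Y_\alpha\|_F^2$ by the average $y_\alpha$ of $\|Y_\alpha g\|^2$ over $O(L)$ Gaussian vectors $g$. If every $y_\alpha$ vanishes, then $Y=0$ almost surely and we stop.
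2. Set $s_\alpha=\lceil Sy_\alpha/\sum_{\alpha'} y_{\alpha'}\rceil$.
3. Add to the range of $P_\alpha$ the ranges of $O(L)$ independent sketches $Y_\alpha G$, each with $4s_\alpha$ columns.

By Bernstein's inequality, $y_\alpha$ is within a factor of two of $\|Y_\alpha\|_F^2$, except with probability exponentially small in $L$. By Lemma 5.1 and Markov's inequality, each sketch has probability at least $1/2$ of leaving a residual whose squared spectral norm is $O(\|Y_\alpha\|_F^2/s_\alpha)$. Adding further ranges cannot increase that norm.

With suitable constants, a union bound covers all blocks and $O(L)$ rounds. With probability at least $0.9$, every round then produces a new residual $Y^{\rm new}$ satisfying
$$\max_\alpha\|Y^{\rm new}_\alpha\|_2^2\le\frac KS\|Y\|^2,\qquad\|Y^{\rm new}\|^2\le t^2+\frac{Kr'}S\|Y\|^2,$$
where $K$ is absolute. The second inequality follows from the first because projection does not increase singular values.

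After $O(L)$ rounds with $S=2Kr'$, we have $\|Y\|^2\le2t^2+\eta^2\|X\|^2$. One further round with $S=64Kr'/\epsilon^2$ gives
$$\sqrt{r'}\,\max_\alpha\|Y_\alpha\|_2\le\tfrac\epsilon4t+O(\eta)\|H\| .$$
We compute $\widehat X_\alpha=P_\alpha X_\alpha$ using $\operatorname{rank}P_\alpha$ left products, and set $\widehat H=\mathcal W^*\widehat X$. By (4.4), every stable $D$ of order at most $2r$ satisfies
$$|\langle H-\widehat H,D\rangle|\le\Big(\tfrac\epsilon2e+O(\eta)\|H\|+\eta\|\mathbf C\|_2\|\mathbf B\|_F\Big)\|D\| .$$
Condition (1.1) gives $\|H\|\lesssim\sqrt\chi\,\|\mathbf C\|_2\|\mathbf B\|_F$. We take $\eta$ to be a small multiple of $\delta/\sqrt\chi$ and apply Lemma 1.1.

A round uses $O(L(N+S))$ products with blocks, and each product costs $q$ evaluations. The total is $O(\kappa L^5+rL^6+rL^5/\epsilon^2)$. ∎

## 7. Lower Bounds

We prove the deterministic bound here. The randomized bound already holds for scalar systems and is proved in the appendix.

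*Proof of Theorem 1.3, part 1.* Put $\theta=1/(4\gamma)$, and answer every query with zero.

There are rational inner matrices $\Theta_L$ of size $p$ and $\Theta_R$ of size $m$ such that $u^*\Theta_L(\mu)=0$ for every left query and $\Theta_R(\mu)v=0$ for every right query. To build $\Theta_R$, start from $\mathbf I$ and process the queries in turn. Whenever $w=\Theta_R(\mu)v\ne0$, multiply on the left by $\mathbf I+(b_\mu-1)ww^*/\|w\|^2$. The construction of $\Theta_L$ is symmetric. The function $b=\det\Theta_L\det\Theta_R$ is a Blaschke product of degree at most $n$.

We compare two hyperbolic areas, measured by $dx\,d\omega/x^2$.

First, let $s>0$ and $\phi=\min(-\log|b|,s)$. Since $b$ covers the unit disk at most $n$ times, $\iint|\nabla\phi|^2\le2\pi sn$. Hardy's inequality $\iint\phi^2/x^2\le4\iint|\nabla\phi|^2$ then shows that
$$\operatorname{area}\{|b|\le e^{-s}\}\le8\pi n/s .$$

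Second, let $\mathcal A_r$ be the set of points $a$ such that $|b_c(a)|^r\le\theta$ for some $c\in-\overline\Omega$. This is the hyperbolic neighborhood of $-\overline\Omega$ of radius
$$d_r=\log\frac{1+\theta^{1/r}}{1-\theta^{1/r}}\ge\log\frac r{\log(1/\theta)} .$$
The area of $\mathcal A_1$ is at least $\kappa$ times a positive constant depending on $\theta$. The map $x+i\omega\mapsto e^{d_1-d_r}x+i\omega$ sends $\mathcal A_1$ into $\mathcal A_r$ and multiplies area by $e^{d_r-d_1}$. Hence $\operatorname{area}\mathcal A_r\ge c'_\gamma\kappa r$ for some $c'_\gamma>0$.

Take $s=\theta^2\min(m,p)/2$. If $n<c'_\gamma\kappa rs/(8\pi)$, some $a\in\mathcal A_r$ has $|b(a)|>e^{-s}$. Therefore
$$\|\Theta_L(a)\|_2\,\|\Theta_R(a)\|_2\ge|b(a)|^{1/\min(m,p)}\ge e^{-\theta^2/2}.$$
Choose unit vectors $f,g$ with $\|\Theta_L(a)f\|=\|\Theta_L(a)\|_2$ and $\|g^*\Theta_R(a)\|=\|\Theta_R(a)\|_2$, and set
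$$H=e_a\,\Theta_L\,fg^*\,\Theta_R .$$
Then $\|H\|=1$. The orthogonal projection of $H$ onto $e_a\mathbb C^{p\times m}$ is $e_a\Theta_L(a)fg^*\Theta_R(a)$, whose squared norm is at least $1-\theta^2$. By (2.1), $\mathrm{opt}\le2\theta$.

Both $H$ and $-H$ agree with every answer given, so the algorithm returns the same output for both. Its error on one of them is at least $1$, whereas $\gamma\,\mathrm{opt}\le1/2$. ∎

## 8. Conclusion

With random directions and a fixed approximation factor, near-optimal $\mathcal H_2$ model reduction with poles in a compact set needs no more tangential evaluations for a multivariable system than for a scalar one, up to logarithms. A deterministic method that sees only the transfer function must pay an additional factor $\min(m,p)$. The gain comes from (2.2), which limits the number of large singular values of the resolvent using only the locations of the poles.

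Several questions remain. We have not optimized the constants or the powers of the logarithms, and we do not claim that $\epsilon^{-2}$ is necessary. The analysis assumes exact arithmetic, and we report no numerical experiments. The lower bounds do not cover methods that inspect the state vectors of the FOM.

## Appendix A

### A.1. Proof of Lemma 5.1

Write $\|Y\|_{[s]}^2=s\|Y\|_2^2+\|Y\|_F^2$. We use three standard facts about a Gaussian matrix $\Gamma$; see [12, Sec. 10], and [5] for the complex pseudoinverse bound. For fixed $M$ and $N$,
$$\mathbb E\|M\Gamma N\|_F^2=\|M\|_F^2\|N\|_F^2,\qquad\mathbb E\|M\Gamma N\|_2^2\lesssim\|M\|_2^2\|N\|_F^2+\|M\|_F^2\|N\|_2^2 .$$
Also $\mathbb E\|\Gamma^+\|_2^2\lesssim1/j$ when $\Gamma$ is $j\times2j$. It follows that, for independent Gaussian matrices $\Gamma_1,\Gamma_2$ with $\Gamma_1$ of size $j\times2j$ and $j\ge s$,
$$\mathbb E\|Y\Gamma_2\Gamma_1^+\|_{[s]}^2\lesssim\|Y\|_{[s]}^2 .\tag{A.1}$$

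If $\operatorname{rank}X\le4s$, both approximations are almost surely exact. Otherwise write $X=X_1+X_2$, where $X_1$ is the best approximation of rank $2s$, and let $V$ contain its right singular vectors. Then $\|X_2\|_{[s]}^2\le2t^2$.

Let $P$ be an orthonormal basis for the range of $XG$, and put $X_\perp=(\mathbf I-PP^*)X$. Since $(\mathbf I-PP^*)XG=0$,
$$X_\perp=(\mathbf I-PP^*)\big(X_2-X_2G(V^*G)^+V^*\big).$$
The matrices $X_2G$ and $V^*G$ are independent. Hence (A.1) gives $\mathbb E\|X_\perp\|_{[s]}^2\lesssim t^2$, which is the first claim.

For the second approximation,
$$X-\widehat X=X_\perp-P(\Psi P)^+\Psi X_\perp .$$
Given $G$, the matrices $\Psi P$ and $\Psi X_\perp$ are independent. The adjoint form of (A.1) completes the proof. ∎

### A.2. Proof of Proposition 5.3

*The samples.* Put $\tau(\omega)=\max_{\lambda\in\Omega}2|\operatorname{Re}\lambda|/|i\omega-\lambda|^2$. Then
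$$2\pi\le\int\tau\lesssim\kappa,\qquad\tau(\omega)\lesssim\frac{\chi^2}{1+\omega^2}.$$
Let $\varpi=\tau/\int\tau$, and let $N$ be a large multiple of $\kappa r\log(2r)$. Draw $N$ left points $\nu_i$ with real part $1/(64r^2)$ and $N$ right points $\mu_j$ with real part $1/(32r^2)$. Their imaginary parts are independent with density $\varpi$. The directions $u_i$ and $v_j$ are independent and Gaussian.

For $F\in\mathcal H_2$, let $\mathbf V(F)$ have rows $u_i^*F(\nu_i)$, and let $\mathbf W(F)$ have columns $F(\mu_j)v_j$. These data determine the Loewner matrices
$$\mathbb L(F)_{ij}=u_i^*\frac{F(\nu_i)-F(\mu_j)}{\nu_i-\mu_j}v_j,\qquad\mathbb L_\sigma(F)_{ij}=u_i^*\frac{\nu_iF(\nu_i)-\mu_jF(\mu_j)}{\nu_i-\mu_j}v_j .$$
Let $J(F)^2$ be the sum of the squared Frobenius norms of these four matrices. Since $|\nu_i-\mu_j|\ge1/(64r^2)$ and $(1+\omega^2)\varpi(\omega)\lesssim\chi^2$,
$$\mathbb E\,J(F)^2\lesssim N^2r^4\chi^2\|F\|^2 .\tag{A.2}$$

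*Conditioning of a fixed model.* For a realization $(\mathbf A,\mathbf B,\mathbf C)$, let $\mathbf O$ have rows $o_i=u_i^*\mathbf C(\nu_i\mathbf I-\mathbf A)^{-1}$, and let $\mathbf K$ have columns $(\mu_j\mathbf I-\mathbf A)^{-1}\mathbf Bv_j$. Put $\sigma_0=c/(N\chi)$, with a small absolute constant $c$. We claim that a fixed output normal pair of order at most $r$ with spectrum in $\Omega$ satisfies
$$\mathbf O^*\mathbf O\succeq\sigma_0^2\mathbf I\quad\text{with probability at least }0.98.\tag{A.3}$$

Write $\mathbf M_x=((x+i\omega)\mathbf I-\mathbf A)^{-1}$ and $x_1=1/(4r)$. By (2.2),
$$\|x_1\mathbf M_{x_1}\|_2\le\tfrac12,\qquad\int\|\mathbf M_{x_1}\|_F^2\,d\omega\le4\pi r^2 .$$
The resolvent identity then gives $\|\mathbf M_x\|_F\le2\|\mathbf M_{x_1}\|_F$ for $0\le x\le x_1$. Integrating (2.3), we find for $0\le x\le1/(32r^2)$ that
$$\frac1{2\pi}\int\mathbf M_x^*\mathbf C^*\mathbf C\mathbf M_x\,d\omega=\mathbf I-\frac x\pi\int\mathbf M_x^*\mathbf M_x\,d\omega\succeq\tfrac12\mathbf I .$$

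Define $\mathbf S_i=o_i^*o_i/(2\pi\varpi(\operatorname{Im}\nu_i))$ when $\|o_i\|^2\le8\|\mathbf C(\nu_i\mathbf I-\mathbf A)^{-1}\|_F^2$, and $\mathbf S_i=0$ otherwise. Given $\nu_i$, the second case has probability at most $1/8$. A complex Gaussian $\xi$ has $\mathbb E|\xi|^4=2(\mathbb E|\xi|^2)^2$. By the Cauchy–Schwarz inequality, the truncation therefore removes at most half of the second moment in any direction. Thus $\mathbb E\mathbf S_i\succeq\frac14\mathbf I$.

By (2.2), $\|\mathbf C(\nu_i\mathbf I-\mathbf A)^{-1}\|_F^2\le2r\tau(\operatorname{Im}\nu_i)$, so $\|\mathbf S_i\|_2\le s_0$ for some $s_0\lesssim\kappa r$. The matrix Chernoff inequality [19] gives
$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_i\mathbf S_i\big)\le N/8\Big)\le r\,e^{-N/(32s_0)}\le0.01 .$$
Moreover, $\mathbb P(\varpi(\operatorname{Im}\nu_i)\le t)\lesssim\chi\sqrt t$. With probability at least $0.99$, all $N$ densities are therefore at least a constant multiple of $(N\chi)^{-2}$. This proves (A.3). By transposition, the same statement holds for $\mathbf K\mathbf K^*$ and input normal pairs.

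*The fit.* Let $R_0$ minimize $J(H-R)$ over all models that have an input normal realization of order at most $r$, with spectrum in $\Omega$, for which $\mathbf K\mathbf K^*\succeq\sigma_0^2\mathbf I$. The zero model is included. The minimum exists because the admissible pairs $(\mathbf A,\mathbf B)$ form a compact set and $\mathbf W(R)=\mathbf C\mathbf K$ controls $\mathbf C$.

Fix an optimal model $R_*$. By (A.2) and (A.3), the following three statements hold together with probability at least $0.95$:

- $R_*$ is admissible for this minimization;
- its output normal realization satisfies $\mathbf O^*\mathbf O\succeq\sigma_0^2\mathbf I$;
- $J(H-R_*)\lesssim Nr^2\chi\,\mathrm{opt}$.

In particular, $J(R_*-R_0)\le2J(H-R_*)$.

*Stability.* Every realization satisfies the Loewner identities
$$\mathbf V=\mathbf O\mathbf B,\qquad\mathbf W=\mathbf C\mathbf K,\qquad\mathbb L_\sigma-z\mathbb L=\mathbf O(z\mathbf I-\mathbf A)\mathbf K .$$
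Define $\mathbf X(z)=\mathbf C(z\mathbf I-\mathbf A)^{-1}\mathbf O^+$ from the output normal realization of $R_*$. Define $\mathbf Y(z)=\mathbf K^+(z\mathbf I-\mathbf A)^{-1}\mathbf B$ from the admissible realization of $R_0$. Consider the linear map
$$(\mathcal IF)(z)=\mathbf X(z)\mathbf V(F)+\mathbf W(F)\mathbf Y(z)-\mathbf X(z)\big(\mathbb L_\sigma(F)-z\mathbb L(F)\big)\mathbf Y(z).$$
For $F=R_*$, the first term equals $R_*$ and the other two cancel. For $F=R_0$, the second term equals $R_0$ and the other two cancel. Hence $\mathcal I(R_*-R_0)=R_*-R_0$.

By (2.2), both $\|\mathbf X(i\omega)\|_2$ and $\|\mathbf Y(i\omega)\|_2$ are at most $\sqrt{r\tau(\omega)}/\sigma_0$. Therefore
$$\|(R_*-R_0)(i\omega)\|_F\le\Big(\frac{2\sqrt{r\tau(\omega)}}{\sigma_0}+\frac{(1+|\omega|)\,r\tau(\omega)}{\sigma_0^2}\Big)J(R_*-R_0).$$
The factor in parentheses has $L^2$ norm bounded by a polynomial in $r$ and $\chi$. The triangle inequality completes the proof. ∎

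### A.3. Proof of Theorem 1.3, Part 2

By considering systems with one nonzero entry, we may assume $m=p=1$. Put $\theta=1/(24\gamma)$ and $L=\log(2r\chi)$. In this proof, implied constants may depend on $\gamma$.

*The signal.* Some level, with side length $h\ge1$, contains at least a constant multiple of $\kappa/L$ squares meeting $-\overline\Omega$. Choose a point $c\in-\overline\Omega$ in every second one of these squares. Let $I$ be the union of the disjoint intervals $|\omega-\operatorname{Im}c|\le\theta h$, so that $|I|\gtrsim\kappa h/L$.

For $\omega$ in the interval belonging to $c$, put
$$a=\min(1,M/r)\operatorname{Re}c+i\omega,\qquad M=3\log(1/\theta).$$
If $r\le M$, then $|b_c(a)|\le\theta$. If $r>M$, then $|b_c(a)|^2\le1-4M/(5r)$. In either case (2.1) gives $\operatorname{dist}(e_a,\mathcal R_r(\Omega))\le\theta$. Also $h/r\le\operatorname{Re}a\le2Mh/r$.

Let $t$ be a positive integer and $\rho=Kth/r$, where $K$ is large in terms of $\gamma$. Define
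$$\phi_\omega(z)=e_a(z)\Big(1+\frac{z-i\omega}\rho\Big)^{-t}.$$
For real $\xi$ we have $|1-(1+i\xi/\rho)^{-t}|\le\min(2,t|\xi|/\rho)$. Hence $\|\phi_\omega-e_a\|^2\lesssim t\operatorname{Re}a/\rho$, and we choose $K$ so that $\|\phi_\omega-e_a\|\le\theta$.

*The noise.* Let $y_0=1/(2r)$, and let $(f_j)$ be an orthonormal basis of the Hardy space $\mathcal H'$ of the half plane $\operatorname{Re}z>-y_0$. With independent Gaussian $\xi_j$ and $\sigma=\theta/\sqrt r$, put
$$g(z)=\frac\sigma{z+1}\sum_j\xi_jf_j(z).$$
Then $\mathbb E\|g\|^2=\sigma^2/(4y_0)\le\theta^2$. We take $H=\pm\phi_\omega+g$, with a uniform sign and $\omega$ uniform on $I$. An evaluation of $H$ is an observation of $\pm\psi$, where $\psi=(z+1)\phi_\omega\in\mathcal H'$, along a kernel of $\mathcal H'$ in white noise of level $\sigma$.

*Hidden frequencies.* Put $z_0=-y_0+i\omega$. Call $\omega$ *hidden* from the distinct query points $z_1,\dots,z_n$ if
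$$\min_{j\ge1}|z_j-z_0|\ge10\rho,\qquad\sum_{j\ge1}\frac{\operatorname{Re}z_j+y_0}{|z_j-z_0|^2}\le\frac1\rho .$$
Each summand has integral $\pi$ with respect to $\omega$. The frequencies that are not hidden therefore have measure at most $24\rho n$.

Let $b$ be the Blaschke product of the larger half plane with zeros $z_j$. Let $P$ be the orthogonal projector in $\mathcal H'$ onto the span of the corresponding kernels. By duality,
$$\|P\psi\|_{\mathcal H'}=\sup_{\|f\|_{\mathcal H'}\le1}\frac1{2\pi}\Big|\int_{\operatorname{Re}z=-y_0}\frac{\psi f}b\,dz\Big| .$$
Suppose $\omega$ is hidden. On the half disk $|z-z_0|\le5\rho$, $\operatorname{Re}z\ge-y_0$,
$$|b(z)|^{-2}=\prod_j\Big(1+\frac{4(\operatorname{Re}z_j+y_0)(\operatorname{Re}z+y_0)}{|z-z_j|^2}\Big)\le e^{80}.$$
We may thus replace the diameter of this half disk in the path of integration by its semicircle. On the new path $f$ has $L^2$ norm $O(1)$, because arc length on a semicircle is a Carleson measure. Also
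$$|\psi(z)|\lesssim(r\chi)^2\big(|z-z_0|/\rho-1\big)^{-t}$$
there. It follows that $\|P\psi\|_{\mathcal H'}\lesssim(r\chi)^2\sqrt\rho\,4^{-t}$. We choose $t\asymp L$ so that this norm is at most $\sigma/100$.

*Adaptive queries.* Suppose $24\rho n\le|I|/100$, and fix the algorithm's random choices. For each $\omega$, stop the algorithm just before any query that would make $\omega$ cease to be hidden.

Orthonormalize the queried kernels in order. The $j$th observation becomes $\pm m_j$ plus fresh Gaussian noise of variance $\sigma^2$. The number $m_j$ is determined by $\omega$ and the earlier observations, and $\sum_j|m_j|^2\le10^{-4}\sigma^2$. By the chain rule for relative entropy and Pinsker's inequality, the stopped transcript for either sign is within total variation distance $0.01$ of the stopped transcript for $H=g$.

When $H=g$, the queries do not depend on $\omega$, so the algorithm finishes without being stopped with probability at least $0.99$. Its output then satisfies $\operatorname{Re}\langle\pm\phi_\omega,\widehat H\rangle\le0$ for at least one sign. Under our distribution on $H$, this inequality therefore holds for the true sign with probability at least $0.48$.

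Markov's inequality gives $\|g\|\le10\theta$ with probability at least $0.99$. Hence, with probability at least $0.47$,
$$\|H-\widehat H\|\ge1-11\theta>12\gamma\theta\ge\gamma\,\mathrm{opt}.$$
This contradicts the assumed success probability. We conclude that $n>|I|/(2400\rho)\gtrsim\kappa r/L^2$. ∎
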